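# Sample Complexity of Top-k Frequent Itemset Mining under Local Differential Privacy with Hidden and Public Transaction Lengths

Claude

*Autonomous unpublished manuscript*

**Abstract** Zhao et al. proposed to improve locally private frequent itemset mining (FIM) by letting users publish their transaction lengths. We determine how many users an optimal protocol needs with and without this disclosure. We assume independent and identically distributed transactions, privacy budget $\varepsilon\le1$, polynomially small error $\alpha$, and a sufficiently large item domain. For every bounded length distribution, our upper and lower bounds for top-$k$ mining match up to logarithmic factors. The lower bounds allow arbitrary interaction. For constant mean length, and up to logarithmic factors, the answer is $k/(\alpha\varepsilon)^2$ with public lengths and $G(k,1/\alpha)/(\alpha\varepsilon)^2$ with hidden lengths, where $G(k,l)=\max_{s\ge1}\min\{l^s,k^{s/(s-1)}\}$. At $\alpha=1/k$, publishing lengths therefore saves a factor of about $k$. Little more can be gained: for constant mean length, constant $\varepsilon$ and a domain of polynomial size, abandoning privacy saves only a further factor $k^{o(1)}$ if each user sends $k^{o(1)}$ bits.

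**Keywords** local differential privacy, frequent itemset mining, frequency oracle, sample complexity

## 1 Introduction

Top-$k$ FIM asks for the $k$ most frequent itemsets and their frequencies. Under local differential privacy (LDP), users randomize their transactions before the aggregator sees them. Varying transaction lengths are a persistent difficulty. LDPMiner [1] and SVSM [2] pad or truncate to a common length, which trades bias against variance. Zhao et al. [3] instead introduced Item-Level LDP, in which the length is published, and built an unbiased Hadamard oracle on that basis.

**Motivation and Challenges.** These works compare particular protocols, which leaves three questions open. How many users does the best protocol need? Does publishing lengths achieve something that no LDP protocol can? Would sacrificing other information achieve more?

The variance of a frequency oracle does not answer these questions, because the itemsets to be measured depend on the data. A miner must also rule out the itemsets just outside the top $k$. We show that these determine the cost. There can be about $k^{s/(s-1)}$ of them of size $s$, and a transaction of length $l$ contains at most $l^s$. This leads to

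$$G(k,l)=\max_{s\in\{1,2,\dots\}}\min\{l^s,\;k^{s/(s-1)}\},\qquad k^{1/0}:=\infty .$$

For $l=k^a$, the exponent of $k$ in $G$ is a staircase with infinitely many steps:

| $a$ | $\cdots$ | $[\frac13,\frac49]$ | $[\frac49,\frac12]$ | $[\frac12,\frac34]$ | $[\frac34,1]$ | $[1,2]$ | $\ge2$ |
|---|---|---|---|---|---|---|---|
| Exponent | $\cdots$ | $\frac43$ | $3a$ | $\frac32$ | $2a$ | $2$ | $a$ |

**Contribution.** Table 1 gives our answers. Here $L$ is the length of a random transaction, $c\in(0,1]$ is any constant, and $\Gamma$ is an extremal factorization norm defined in Section 2.2.

**Table 1.** Optimal Number of Users, Multiplied by $\alpha^2\varepsilon^2$

| Lengths | Hidden | Public | Range |
|---|---|---|---|
| Any distribution with maximum $l$ | $\Gamma(k,l)$ | $\mathbb E\,\Gamma(k,L)$ | $\alpha\le \Pr[L=l]/\mathrm{poly}(k,l)$ |
| At most $l$ | $G(k,l)$ | $G(k,l)$ | $l\ge k^c$, $\alpha\le\alpha_0(c)$ |
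| Mean at most $\lambda$ | $G(k,\lambda/\alpha)$ | $\lambda k$ | $1\le\lambda\le k^{c/4}$, $\alpha\le k^{-c}$ |

Note: entries hold up to logarithmic factors in $k$, $l$ and the domain size, for $\varepsilon\le1$ and a sufficiently large domain. The last two rows assume that $k$ is large.

Within these ranges, the main contributions are the following.

- We characterize the sample complexity of top-$k$ FIM for every bounded length distribution. Publishing lengths replaces a maximum by an average (Theorem 2).
- We obtain explicit rates for bounded maximum length and bounded mean length (Theorems 3 and 4). Polynomial-time protocols attain them with one private bit per user.
- We show that, in these two settings, protocols with short messages and no privacy have nearly the same dependence on $k$ and $\alpha$ as Item-Level LDP (Theorem 5).

**Roadmap.** Section 2 reviews earlier work and fixes the model. Section 3 gives the protocol. Section 4 proves the upper and lower bounds, and Section 5 concludes.

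## 2 Related Work and Preliminary

### 2.1 Related Work

Protocols for set-valued data include LDPMiner [1], SVSM [2], O-UISM [3], PrivSet [4] and LDP-FPMiner [5]. To our knowledge, matching upper and lower bounds for top-$k$ itemset mining were not known in either privacy model.

Zhou et al. [6] obtained nearly optimal error for sparse vector aggregation, which covers singleton frequencies. The closest general result is due to Edmonds, Nikolov and Ullman [7]. They characterized non-interactive LDP for a *fixed* family of linear queries by an approximate factorization norm. In mining, the family is unknown, most of its answers need not be reported, and the protocol can adapt. Heavy tails are known to slow locally private mean estimation [8], and the bias and variance caused by truncating contributions were studied in the central model [9].

We use several existing ideas. The levelwise search is Apriori [10], whose candidate counts were bounded by Geerts et al. [11] through the Kruskal–Katona theorem. Our randomizer is a one-bit form of the halfspace mechanism [8], applied to a factorization as in [7]. Hadamard coefficients were used for LDP marginals in [12].

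Our lower bounds use the product structure of transcripts, as do earlier interactive lower bounds [13, 14]. Planted parities are standard hard instances [15, 16]. In particular, Dagan and Shamir [16] proved a quadratic communication bound for detecting a correlated pair. Our argument for the factor $\log k$ follows the approach to subset selection in bandits [17].

### 2.2 Definition

#### 2.2.1 Problem Definition

The item domain $I$ has size $d$, and $2\le k<2^d$. The $n$ users hold independent transactions $T_i\subseteq I$ drawn from an unknown distribution $P$. The frequency of an itemset is $f(S)=P[S\subseteq T]$. Let $f_{(k)}$ be the $k$-th largest frequency among nonempty itemsets.

**Definition 1** (Top-$k$ FIM). *A list of $k$ distinct nonempty itemsets with estimates $\hat f$ is $\alpha$-accurate if*

1. *every listed $S$ satisfies $|\hat f(S)-f(S)|\le\alpha$ and $f(S)\ge f_{(k)}-2\alpha$, and*
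2. *every nonempty $S$ with $f(S)>f_{(k)}+2\alpha$ is listed.*

#### 2.2.2 Local Differential Privacy

Users may speak any number of times, in an adaptively chosen order. Each message depends on the sender's transaction, the sender's private coins, and the public history. The transcript $\tau$ contains the public coins and all messages, and it determines the output. Collecting the factors contributed by each user gives

$$\Pr[\tau\mid T_1,\dots,T_n]=\prod_{i=1}^n\phi_{i,\tau}(T_i).\tag{1}$$

We use discrete notation. The same arguments apply to densities.

**Definition 2** (Hidden and Public Lengths). *A protocol is $\varepsilon$-private with hidden lengths if $\phi_{i,\tau}(T)\le e^\varepsilon\phi_{i,\tau}(T')$ for all $i,\tau,T,T'$. It is $\varepsilon$-private with public lengths if the transcript begins with all lengths and this inequality holds whenever $|T|=|T'|$.*

The first notion is fully interactive $\varepsilon$-LDP. The second includes the Item-Level LDP of [3]. Throughout, $0<\varepsilon\le1$ and $0<\alpha<1$.

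For a class of distributions, $n_{\rm hid}$ and $n_{\rm pub}$ denote the fewest users with which a protocol of the respective kind is $\alpha$-accurate with probability at least $2/3$ on every member. Clearly $n_{\rm pub}\le n_{\rm hid}$.

#### 2.2.3 Factorization Norm

For a finite family $\mathcal C$ of nonempty itemsets, let $V(\mathcal C,l)$ be the least $V$ for which there are vectors $u_S$ and $v_T$ with

$$\langle u_S,v_T\rangle=\mathbf 1[S\subseteq T],\quad \|u_S\|^2\le V,\quad\|v_T\|=1\qquad(S\in\mathcal C,\ |T|\le l).\tag{2}$$

Any factorization with $\max\|u_S\|^2\cdot\max\|v_T\|^2\le V$ takes this form after rescaling and adding one coordinate. Thus $V(\mathcal C,l)$ is the squared $\gamma_2$ norm of the containment matrix. The trace-norm formula for $\gamma_2$ [18] states that

$$\sqrt{V(\mathcal C,l)}=\max_{\mu,\nu,U}\ \sum_{S\subseteq T}\sqrt{\mu_S\nu_T}\;U_{ST}.\tag{3}$$

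Here $\mu$ and $\nu$ are probability vectors on the rows and columns, and $U$ has operator norm at most 1.

**Definition 3** (Admissible Family). *A finite family of itemsets is admissible if its members have a common size $s\ge1$ and together have at most $k$ proper subsets, counting $\emptyset$. Define*

$$\Gamma(k,l)=\sup\{V(\mathcal C,l):\mathcal C\text{ admissible, over any item domain}\}.$$

The function $\Gamma$ is nondecreasing in $l$. Moreover, $\Gamma(k,0)=0$ and $\Gamma(k,l)\ge1$ for $l\ge1$.

### 2.3 Competitors

SVSM and O-UISM select $2k$ candidates from products of singleton frequencies. They can therefore miss an itemset whose items are strongly correlated. The variance bound for the oracle IHFO [3] is quadratic in the number of encoded elements per user. The protocol below selects candidates from measured itemset frequencies, and its variance bound is linear in that number.

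## 3 Method for FIM

### 3.1 Frequency Oracle

Fix a candidate family $\mathcal C$. With public lengths, a user's *working length* is her own length. With hidden lengths, all users have the same working length $l$, and a longer transaction is replaced by $\emptyset$.

*Encoding.* The user takes $v_T$ from a factorization (2) for her working length. She computes $z=\operatorname{sign}\langle\xi,v_T\rangle$, where $\xi$ is a fresh public standard Gaussian vector.

*Perturbation.* She sends $y=z$ with probability $e^\varepsilon/(e^\varepsilon+1)$, and $y=-z$ otherwise.

*Decoding.* Her contribution to the estimate for $S\in\mathcal C$ is

$$Y_S=\frac{\sqrt{\pi/2}}{\tanh(\varepsilon/2)}\;y\,\langle\xi,u_S\rangle .\tag{4}$$

The aggregator averages these contributions within groups of users and returns the median of the group averages.

### 3.2 Levelwise Mining

**Algorithm 1.** Top-$k$ Mining

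1. Start with an empty ranking.
2. For $s=1,\dots,\lfloor\log_2(k+1)\rfloor$:
   - Let $\mathcal C_s$ contain the $s$-itemsets all of whose nonempty proper subsets are among the first $k-1$ entries of the ranking.
   - Estimate the frequencies in $\mathcal C_s$ with the oracle, using fresh users.
   - Insert these itemsets into the ranking by decreasing estimate, breaking ties by a fixed order.
3. Return the first $k$ entries with their estimates.

The family $\mathcal C_1$ consists of all singletons. Every $\mathcal C_s$ is admissible by construction.

## 4 Analysis

### 4.1 Privacy Guarantee

**Lemma 1.** *Algorithm 1 is $\varepsilon$-private with hidden or public lengths, according to the choice of working length.*

*Proof.* Apart from her length in the public version, each user sends one bit. For every transaction and history, each value of that bit has probability between $1/(e^\varepsilon+1)$ and $e^\varepsilon/(e^\varepsilon+1)$. □

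### 4.2 Accuracy Analysis

Write $\chi_B(T)=\prod_{x\in B}(2\cdot\mathbf 1[x\in T]-1)$ for the Hadamard character indexed by an itemset $B$.

**Lemma 2.** *An admissible family $\mathcal C$ of $s$-itemsets satisfies $|\mathcal C|\le k^{s/(s-1)}$ and*

$$V(\mathcal C,l)\le\min\Big\{\binom ls,\ k^{s/(s-1)},\ 2^{1-s}kl\Big\}.$$

*Proof.* For $s\ge2$, write the members as increasing $s$-tuples. Deleting any one coordinate leaves at most $k$ distinct tuples. The Loomis–Whitney inequality [19] bounds $|\mathcal C|^{s-1}$ by the product of the sizes of these $s$ projections, and hence by $k^s$.

For the first two bounds on $V$, let $u_S$ be a standard basis vector and let $v_T$ indicate the members contained in $T$. Then $\|v_T\|^2\le\min\{\binom ls,|\mathcal C|\}$.

For the third, index the coordinates by pairs $(x,B)$, where $x$ is an item and $B$ is a proper subset of a member. Set $v_T(x,B)=\mathbf 1[x\in T]\chi_B(T)$, so that $\|v_T\|^2\le kl$. For any fixed $x\in S$,

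$$\mathbf 1[S\subseteq T]=2^{1-s}\sum_{B\subseteq S\setminus\{x\}}v_T(x,B).$$

The coefficient vector has squared norm $2^{1-s}$. □

**Theorem 1** (Upper Bound). *Suppose the aggregator knows numbers $V_s\ge\alpha^2$ such that every admissible family $\mathcal C$ of $s$-itemsets satisfies*

- *$\mathbb E\,V(\mathcal C,L)\le V_s$, if lengths are public;*
- *$V(\mathcal C,l)\le V_s$, if lengths are hidden, where the working length obeys $\Pr[L>l]\le\alpha/2$.*

*Then Algorithm 1 is $\alpha$-accurate with probability at least $2/3$ using*

$$n=O\Big(\frac{V_1\log d+\sum_{2\le s\le\log_2(k+1)}V_s\log k}{\alpha^2\varepsilon^2}\Big)\ \text{users.}$$

*Proof.* For a unit vector $v$, we have $\mathbb E[\operatorname{sign}\langle\xi,v\rangle\langle\xi,u\rangle]=\sqrt{2/\pi}\,\langle u,v\rangle$. Also $\mathbb E[y\mid z]=z\tanh(\varepsilon/2)$. Conditionally on earlier levels, (4) is therefore unbiased with public lengths and has bias at most $\alpha/2$ with hidden lengths. Since $\tanh(\varepsilon/2)\ge0.46\varepsilon$, its second moment is at most $8V_s/\varepsilon^2$.

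By Chebyshev's inequality, the average over $\lceil128V_s/(\alpha\varepsilon)^2\rceil$ users is within $\alpha/2$ of its mean with probability at least $3/4$. The median of $O(\log(1/\beta))$ such averages fails with probability at most $\beta$. There are $d$ singletons and, by Lemma 2, at most $k^3$ other candidates. Take $\beta=1/(6d)$ for the former and $\beta=1/(6k^3)$ for the latter. With probability at least $2/3$, every estimate has error at most $\alpha$. Assume this event.

Let $S'$ be any nonempty itemset outside the first $k-1$ entries of the final ranking. Let $S''$ be a minimal nonempty subset of $S'$ that is also outside them. All nonempty proper subsets of $S''$ are among those entries, so $2^{|S''|}\le k+1$. Ranks only worsen as itemsets are inserted, so these subsets were among the first $k-1$ when level $|S''|$ began. Hence $S''$ was estimated, and its rank is at least $k$.

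It follows that the list is full and that every listed $S$ satisfies

$$f(S')\le f(S'')\le\hat f(S'')+\alpha\le\hat f(S)+\alpha\le f(S)+2\alpha .$$

Some listed itemset has frequency at most $f_{(k)}$, which gives condition 2 of Definition 1. Some itemset outside the first $k-1$ entries has frequency at least $f_{(k)}$, which gives condition 1. □

### 4.3 Lower Bounds

We begin with an explicit family that has large norm.

**Lemma 3.** *Let $q\ge2$ and $1\le s\le l$ be integers with $\sum_{i<s}\binom liq^i\le k$. There is an admissible family of $\binom lsq^s$ itemsets with*

$$V(\mathcal C,l)\ge\binom ls(1-1/q)^{2s}.$$

*Proof.* Take $l$ blocks of $q$ items. A vector $x\in[q]^l$ represents a transaction with one item from each block. Let $\mathcal C$ consist of the itemsets $(J,a)$ that choose items $a\in[q]^J$ from a set $J$ of $s$ blocks. This family is admissible.

Given (2), let $v_x=\sum_Jv^J(x_J)$ be the orthogonal (Efron–Stein) decomposition under uniform $x$. The $J$-component of $\mathbf 1[x_J=a]$ is $\prod_{j\in J}(\mathbf 1[x_j=a_j]-1/q)$. Thus $\langle u_{(J,a)},v^J(a)\rangle=(1-1/q)^s$, and so $\|v^J(a)\|^2\ge(1-1/q)^{2s}/V$. The claim follows from $\sum_{|J|=s}\mathbb E\|v^J\|^2\le\mathbb E\|v_x\|^2=1$. □

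Our hard instances share a padding construction. Fix a length distribution with maximum $l$, an integer $1\le j\le l$, and $p=\Pr[L\ge j]$. Split $I$ into *core* items and a pool of $D\ge l$ *dummy* items.

Given a distribution $Q$ on sets of at most $j$ core items, define $P_Q$ as follows. Draw $L$ and $X\sim Q$ independently. Start from $X$ if $L\ge j$, and from $\emptyset$ otherwise. Then add a uniformly random set of dummy items to reach length $L$.

A nonempty core itemset $S$ has frequency $p\,Q[S\subseteq X]$. An itemset containing a dummy has frequency at most $\mathbb E[L]/D$. Let $\Pi_Q$ be the law of the transcript under $P_Q$, and write $\langle g,h\rangle=\sum_Xg(X)h(X)$.

The next lemma isolates the effect of publishing lengths.

**Lemma 4.** *Let $A$ be a random index. Suppose each signed measure $g_A$ has total mass zero and $\|g_A\|_1\le1/2$, and that $Q+g_A$ is a distribution. Suppose also that $\mathbb E_A\langle g_A,h\rangle^2\le\sigma^2\|h\|_\infty^2$ for all $h$. Then every $\varepsilon$-private protocol satisfies*

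$$\mathbb E_A\,\mathrm{KL}(\Pi_Q\,\|\,\Pi_{Q+g_A})\le
\begin{cases}n\varepsilon^2\sigma^2p,&\text{with public lengths},\\ 3n\varepsilon^2\sigma^2p^2,&\text{with hidden lengths}.\end{cases}$$

*Proof.* For a transcript $\tau$ with $\Pi_Q(\tau)>0$, define

$$h_i(X)=\frac{\mathbb E\big[\phi_{i,\tau}(T)\mathbf 1[L\ge j]\mid X\big]}{\mathbb E_{P_Q}\phi_{i,\tau}(T)} .$$

By (1),

$$\frac{\Pi_{Q+g_A}(\tau)}{\Pi_Q(\tau)}=\prod_i\big(1+\langle g_A,h_i\rangle\big),\qquad \langle Q,h_i\rangle=r_i:=\Pr[L_i\ge j\mid\tau].\tag{5}$$

The length is independent of $X$, so in both models $h_i(X)\le e^\varepsilon h_i(X')$. For the same reason, changing $Q$ does not change which transcripts are possible. We obtain

$$\max h_i-\min h_i\le(e^\varepsilon-1)r_i\le2\varepsilon r_i .$$

Since $g_A$ has mass zero, we may subtract the midpoint of the range of $h_i$. This gives $|\langle g_A,h_i\rangle|\le1/2$ and $\mathbb E_A\langle g_A,h_i\rangle^2\le\sigma^2\varepsilon^2r_i^2$ for every $\tau$.

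The factor $1+\langle g_A,h_i\rangle$ is the likelihood ratio obtained by changing only user $i$'s distribution. Hence $\langle g_A,h_i\rangle$ has mean zero under $\Pi_Q$. Using $-\ln(1+t)\le-t+t^2$ for $|t|\le1/2$, we get

$$\mathbb E_A\,\mathrm{KL}(\Pi_Q\|\Pi_{Q+g_A})\le\sum_i\mathbb E_{\tau\sim\Pi_Q}\mathbb E_A\langle g_A,h_i\rangle^2\le\sigma^2\varepsilon^2\sum_i\mathbb E\,r_i^2 .\tag{6}$$

Finally, $\mathbb E\,r_i=p$ and $r_i\le1$. With hidden lengths we have the stronger bound $r_i\le e^\varepsilon p\le3p$. □

We next make an admissible family sit exactly at the boundary of the top $k$.

**Lemma 5.** *Fix a length distribution with maximum $l$, and let $1\le j\le l$, $p=\Pr[L\ge j]$ and $N=k^2+2l$. If $\alpha\le p/(40N^3)$ and $d\ge5Nl/p$, then the class of distributions with these lengths satisfies*

$$n_{\rm hid}=\Omega\Big(\frac{\Gamma(k,j)}{\alpha^2\varepsilon^2}\Big),\qquad n_{\rm pub}=\Omega\Big(\frac{p\,\Gamma(k,j)}{\alpha^2\varepsilon^2}\Big).$$

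*Proof.* Choose an admissible $\mathcal C$ with $M=|\mathcal C|\le N$ and $V=V(\mathcal C,j)\ge\Gamma(k,j)/4$. Such a family exists for the following reason. Families with $s\ge2$ have at most $k^2$ members. Families of singletons have $V\le j$, and Lemma 3 gives $2j$ singletons with $V\ge j/4$.

The items used by $\mathcal C$ form the core, and there are at most $N$ of them. Since $V>0$, the members have size at most $j$, and $V\ge1$.

*Perturbations.* Take $\mu,\nu,U$ optimal in (3), and put $t_A=\sum_{X\supseteq A}\sqrt{\nu_X}U_{AX}$. Changing signs of rows of $U$ preserves its norm, so we may assume $t_A\ge0$. Optimality of $\mu$ and the equality case of the Cauchy–Schwarz inequality give $t_A=\sqrt{V\mu_A}$.

Let $\mathcal A=\{A:\mu_A\ge1/(2M)\}$, which has $\mu$-mass at least $1/2$. Draw $A$ from $\mu$ conditioned on $\mathcal A$, and set $\tilde g_A(X)=U_{AX}\sqrt{\nu_X/(V\mu_A)}$. Since $U$ has operator norm at most 1,

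$$\sum_{X\supseteq A}\tilde g_A(X)=1,\qquad\|\tilde g_A\|_1\le\sqrt{2M},\qquad\mathbb E_A\langle\tilde g_A,h\rangle^2\le\frac2V\|h\|_\infty^2 .$$

Let $\delta=7\alpha/p$. Obtain $g_A$ from $\delta\tilde g_A$ by subtracting its total mass at $\emptyset$. Then $\langle g_A,h\rangle=\delta\langle\tilde g_A,h-h(\emptyset)\rangle$, so we may take $\sigma^2=8\delta^2/V$.

*Base distribution.* Put $\theta=1/(2M+2)$ and $R=\delta\sum_{A\in\mathcal A}|\tilde g_A|$. The assumption on $\alpha$ gives $\|R\|_1\le\delta M\sqrt{2M}\le\theta$.

Form $Q$ from $R$ by adding mass $\theta-\sum_{X\supseteq S}R(X)$ at each $S\in\mathcal C$. Place the remaining mass, which is at least $1/2$, at $\emptyset$. Then $Q+g_A$ is a distribution and $\|g_A\|_1\le2\theta\le1/2$.

*Testing.* Call a nonempty itemset *outer* if it is not a proper subset of a member of $\mathcal C$. At most $k-1$ nonempty itemsets are not outer, so every list contains an outer itemset.

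Under $P_Q$, members of $\mathcal C$ have frequency exactly $p\theta$. Other outer core itemsets receive mass only from $R$, so they have frequency at most $p\theta$. The same bound holds for itemsets containing a dummy, because $D\ge4Nl/p\ge l/(p\theta)$. An accurate list therefore gives every listed outer itemset an estimate of at most $p\theta+\alpha$.

Under $P_{Q+g_A}$, we have $f(A)=p\theta+7\alpha$. If an accurate list contains $A$, its estimate is at least $p\theta+6\alpha$. If it omits $A$, then $f_{(k)}\ge p\theta+5\alpha$, and every listed itemset has an estimate of at least $p\theta+2\alpha$.

Thus $\Pi_Q$ and $\Pi_{Q+g_A}$ have total variation distance at least $1/3$. By Pinsker's inequality, their KL divergence is at least $2/9$. Lemma 4 with $\sigma^2=392\alpha^2/(p^2V)$ completes the proof. □

A more explicit instance allows much larger $\alpha$ and gains a logarithmic factor.

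**Lemma 6.** *Let $L=l$ with probability $p$ and $L=0$ otherwise. Suppose $1\le s\le m\le l$ and*

$$4m^{s-1}\le k,\qquad M:=\binom ms\ge100k,\qquad\alpha\le\frac p{6\cdot2^s},\qquad d\ge(2^s+1)l .$$

*Put $K=\lfloor\min\{k/2,\ p/(6\cdot2^s\alpha)\}\rfloor$. Then the class of distributions with these lengths satisfies*

$$n_{\rm hid}=\Omega\Big(\frac{M\ln(2K)}{4^s\alpha^2\varepsilon^2}\Big),\qquad n_{\rm pub}=\Omega\Big(\frac{pM\ln(2K)}{4^s\alpha^2\varepsilon^2}\Big).$$

*Proof.* Use $m$ core items and $j=l$, and let $\delta=3\cdot2^s\alpha/p$, so that $K\delta\le1/2$. For a family $\mathcal B$ of at most $K$ core $s$-itemsets, define

$$Q_{\mathcal B}(X)=2^{-m}\Big(1+\delta\sum_{B\in\mathcal B}\chi_B(X)\Big).$$

A nonempty core itemset has frequency

$$f(S)=p\,2^{-|S|}\big(1+\delta\,|\{B\in\mathcal B:B\subseteq S\}|\big).$$

Only the members of $\mathcal B$ and the core itemsets of size below $s$ have frequency above $p2^{-s}$. There are fewer than $2m^{s-1}\le k/2$ nonempty sets of the latter kind. Hence $f_{(k)}\le p2^{-s}$. Each member of $\mathcal B$ has frequency $p2^{-s}+3\alpha$, so an accurate list contains all of $\mathcal B$.

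Choose $\mathcal B$ uniformly with $K-1$ members. Then choose $A$ uniformly among the other $M-K+1$ core $s$-itemsets. We compare the two joint laws of $(\mathcal B,A,\tau)$ obtained from $Q_{\mathcal B}$ and from $Q_{\mathcal B\cup\{A\}}$. Let $E$ be the event that the list contains $\mathcal B$ but not $A$.

Under the first law, $A$ is independent of the list given $\mathcal B$. Therefore

$$\Pr[E]\ge\frac23-\frac k{M-K+1}\ge0.65 .$$

Under the second law, $A$ is uniform in $\mathcal B\cup\{A\}$ given that family and $\tau$. The event $E$ holds for at most one of the $K$ choices, and only when the list is inaccurate. Hence $\Pr[E]\le1/(3K)$.

By data processing, the KL divergence between the two laws is at least $0.65\ln(3K)-\ln2\ge0.02\ln(2K)$. Now apply Lemma 4 for each fixed $\mathcal B$, with $g_A=\delta2^{-m}\chi_A$. Parseval's identity permits $\sigma^2=\delta^2/(M-K+1)\le2\delta^2/M$, which gives both bounds. □

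### 4.4 Complexity Analysis

We now combine the bounds, starting with arbitrary length distributions.

**Theorem 2** (Any Length Distribution). *Fix a length distribution with maximum $l\ge1$, and put $p_*=\Pr[L=l]$ and $N=k^2+2l$. Let $\alpha\le p_*/(40N^3)$ and $d\ge5Nl/p_*$. For the class of distributions with these lengths,*

$$\Omega\big(\Gamma(k,l)\big)\le\alpha^2\varepsilon^2n_{\rm hid}\le O\big(\Gamma(k,l)\log k\log d\big),$$

$$\Omega\Big(\frac{\mathbb E\,\Gamma(k,L)}{\log(kl)}\Big)\le\alpha^2\varepsilon^2n_{\rm pub}\le O\big(\mathbb E\,\Gamma(k,L)\log k\log d\big).$$

*The implied constants are absolute.*

*Proof.* The upper bounds follow from Theorem 1 with $V_s=\Gamma(k,l)$ or $V_s=\mathbb E\,\Gamma(k,L)$, since $d\ge k$. The lower bound for hidden lengths is Lemma 5 with $j=l$.

For public lengths, Lemma 5 gives $\alpha^2\varepsilon^2n_{\rm pub}=\Omega(W)$, where $W=\max_{1\le j\le l}\Pr[L\ge j]\,\Gamma(k,j)$. For $1\le j\le l$, the values $\Gamma(k,j)$ are nondecreasing and lie in $[1,kl]$. Thus $\Pr[\Gamma(k,L)\ge t]\le W/\max\{1,t\}$ for $t>0$. Integrating over $0<t\le kl$ gives $\mathbb E\,\Gamma(k,L)\le W(1+\ln(kl))$. □

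For the explicit rates, fix $c\in(0,1]$ and put $s_0=\lceil2/c\rceil$. From here on, implied constants may depend on $c$, and $k$ is sufficiently large in terms of $c$.

**Lemma 7.** *Let $l\ge k^c$.*

1. *The maximum defining $G(k,l)$ is attained at some $s\le s_0$. Also $G(k,tl)\le t^{s_0}G(k,l)$ for $t\ge1$.*
2. *$\sum_{s\le\log_2(k+1)}\min\{l^s,k^{s/(s-1)}\}=O(G(k,l))$.*
3. *There are $s\le s_0$ and $m\le l$ with $4(2m)^{s-1}\le k$, $\binom ms\ge100k$ and $\binom ms=\Omega(G(k,l))$.*

*Proof.* Since $l^{s_0}\ge k^2$, the term with $s=s_0$ equals $k^{1+1/(s_0-1)}$. Every later term is at most $k^{1+1/s_0}$, which is smaller by a fixed power of $k$. This proves the first two claims.

For the third, take a maximizing $s$ and $m=\lfloor\min\{l,\frac12(k/4)^{1/(s-1)}\}\rfloor$. Then $\binom ms=\Omega(G(k,l))$, and $G(k,l)/k\to\infty$. □

**Theorem 3** (Bounded Maximum Length). *Let $l\ge k^c$, $\alpha\le2^{-s_0}/6$ and $d\ge(2^{s_0}+1)l$. For transactions of length at most $l$,*

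$$\Omega\big(G(k,l)\log\min\{k,1/\alpha\}\big)\le\alpha^2\varepsilon^2n_{\rm pub}\le\alpha^2\varepsilon^2n_{\rm hid}\le O\big(G(k,l)\log k+l\log d\big).$$

*Proof.* For the upper bound, combine Theorem 1, Lemma 2 and Lemma 7(2). For the lower bound, apply Lemma 6 with $p=1$ and the parameters of Lemma 7(3). □

If also $\alpha\le k^{-c}$ and $d\le k^{O(1)}$, both sample complexities are $\Theta(G(k,l)\log k/(\alpha\varepsilon)^2)$. Publishing lengths then changes the worst case by only a constant factor. Under a bound on the mean length, the two models separate.

**Theorem 4** (Bounded Mean Length). *Let $1\le\lambda\le k^{c/4}$, $\alpha\le k^{-c}$ and $d\ge\lambda/\alpha$. For distributions with $\mathbb E L\le\lambda$,*

$$\Omega(\lambda k\log k)\le\alpha^2\varepsilon^2n_{\rm pub}\le O(\lambda k\log k+\lambda\log d),$$

$$\Omega\big(G(k,\lambda/\alpha)\big)\le\alpha^2\varepsilon^2n_{\rm hid}\le O\big(G(k,\lambda/\alpha)\log(kd)\big).$$

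*Proof.* *Public lengths.* Lemma 2 permits $V_1=\lambda$ and $V_s=2^{1-s}k\lambda$ for $s\ge2$. The sum in Theorem 1 is geometric, which gives the upper bound.

For the lower bound, take $s=s_0+1$, $l=m=\lfloor(k/4)^{1/s_0}\rfloor$ and $p=\lambda/m$ in Lemma 6. Since $c/3\le1/s_0\le c/2$, we have $p\le1$ and $p/\alpha\ge k^{c/2}$. Also $M=\Theta(km)$ and $d\ge k^c\ge(2^s+1)m$. The hypotheses hold, the mean length is $\lambda$, and $pM\ln(2K)=\Omega(\lambda k\log k)$.

*Hidden lengths.* By Markov's inequality, Theorem 1 applies with working length $\lceil2\lambda/\alpha\rceil$. Lemmas 2 and 7 give the upper bound.

For the lower bound, put $s_1=\lceil4/c\rceil$, $l=\lfloor\lambda/(6\cdot2^{s_1}\alpha)\rfloor$ and $p=\lambda/l$. Then $l\ge\max\{\lambda,k^{c/2}\}$, $\alpha\le p/(6\cdot2^{s_1})$ and $d\ge(2^{s_1}+1)l$. Lemma 7, with $c/2$ in place of $c$, supplies parameters for Lemma 6 with $M=\Omega(G(k,l))=\Omega(G(k,\lambda/\alpha))$. □

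For example, take constant $\lambda$, $\alpha=1/k$ and $\lambda k\le d\le k^{O(1)}$. Then $n_{\rm hid}/n_{\rm pub}=\Omega(k/\log k)$. No redesign of padding and no amount of interaction can close this gap.

One might hope to gain more by disclosing more. The second phase of O-UISM, for instance, reveals approximately how many candidates a transaction contains. To cover such disclosures, consider *$b$-bit protocols*. These have public lengths and no privacy requirement. Each user sends at most $b$ further bits, and the history determines who sends the next bit.

**Theorem 5** (Further Disclosure). *A $b$-bit protocol that is $\alpha$-accurate with probability at least $2/3$ needs*

$$n=\Omega\Big(\frac{G(k,l)}{(b+1)^{s_0}\alpha^2}\Big)\quad\text{and}\quad n=\Omega\Big(\frac{\lambda k}{(b+1)^{s_0+1}\alpha^2}\Big)$$

*users in the settings of Theorems 3 and 4, respectively.*

*Proof.* Use the instances from the two lower bounds for public lengths, but set $K=1$ in the proof of Lemma 6. The base distribution $Q$ is then uniform. Accuracy still forces the average KL divergence to be $\Omega(1)$.

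If $L_i=0$, then $h_i=0$ in (5). If $L_i=l$, then $h_i$ is the posterior density of $X_i$ relative to the uniform distribution, and $\langle g_A,h_i\rangle=\delta\hat h_i(A)$, where $\hat h_i(A)=\mathbb E_Q[h_i\chi_A]$. This has absolute value at most $\delta\le1/2$. The first inequality of (6) therefore holds without privacy.

Condition on $L_i=l$. Once the public coins and the other users' data and coins are fixed, at most $2^b$ transcripts are possible. Consequently,

$$\mathbb E\big[\|h_i\|_\infty\mid L_i=l\big]=\sum_\tau\max_X\Pr[\tau\mid X_i=X,L_i=l]\le2^b .$$

Hypercontractivity [20, Chapter 9] states that $\sum_{|A|=s}\hat h(A)^2\le(q-1)^s\|h\|_{q/(q-1)}^2$ for $q\ge2$. A density satisfies $\|h\|_{q/(q-1)}\le\|h\|_\infty^{1/q}$. Taking $q=b+2$ and applying Jensen's inequality gives

$$\mathbb E\Big[\sum_{|A|=s}\hat h_i(A)^2\ \Big|\ L_i=l\Big]\le4(b+1)^s .$$

The average KL divergence is thus at most $4np\delta^2(b+1)^s/M$. Hence $n=\Omega(pM/((b+1)^s\alpha^2))$, which gives both claims. □

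It remains to describe $\Gamma$, and hence Theorem 2, across the range of lengths.

**Theorem 6** (Growth of $\Gamma$). *As $k\to\infty$:*

1. *if $l\ge k^c$, then $\Gamma(k,l)=\Theta(G(k,l))$;*
2. *if $l=\omega(\log k)$ and $l=k^{o(1)}$, then $\Gamma(k,l)=k^{1+o(1)}$;*
3. *if $l=O(\log k)$, then $\Gamma(k,l)\le k^{1-\Omega(1)}$;*
4. *if $l=o(\log k)$ and $l\to\infty$, then $\Gamma(k,l)=2^{l-o(l)}$.*

*Proof.* 1) The upper bound is Lemma 2. For the lower bound, apply Lemma 3 with $q=2$ and $m$ blocks, taking $s$ and $m$ from Lemma 7(3). Its hypothesis holds because $\sum_{i<s}\binom mi2^i\le e(2m)^{s-1}\le k$.

2) Lemma 2 gives $\Gamma\le kl$. Let $s$ be least with $\sum_{i\le s}\binom li2^i>k$. If $s\ge2$, then $(2l/(s-1))^{s-1}\le k$. This first gives $s-1\le\log_2k$, and then $s=o(\log k)$. The terms of the sum increase up to $i=s$, so $\binom ls2^s\ge k/(s+1)$. Lemma 3 with $q=2$ yields $\Gamma\ge k8^{-s}/(s+1)$.

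3) Let $l\le a\log_2k$. Choose a constant $\eta\in(0,a)$ with $(ea/\eta)^\eta\le\sqrt2$. For $s\le\eta\log_2k$ we have $\binom ls\le\sqrt k$. For larger $s$ we have $2^{1-s}kl\le2lk^{1-\eta}$. Now apply Lemma 2.

4) Lemma 2 gives $\Gamma\le2^l$. For the lower bound, apply Lemma 3 with $s=\lceil l/2\rceil$ and $q=\lfloor k^{1/l}\rfloor-1\to\infty$. □

*Communication and Computation.* Algorithm 1 uses at most $\log_2(k+1)$ rounds. Each user sends one bit, together with her length in the public version. The upper bounds of Theorems 3 and 4 use only the explicit encodings of Lemma 2. Given the shared Gaussian vectors, they take a number of arithmetic operations polynomial in $n$, $k$ and $d$. Theorem 2 uses optimal factorizations, and we make no efficiency claim for it.

## 5 Conclusions

For $\varepsilon\le1$, small error and large domains, we determined the sample complexity of locally private top-$k$ FIM up to logarithmic factors. The results support the proposal of Zhao et al. in a precise sense. With constant mean length, publishing lengths saves a polynomial factor over every LDP protocol, and further short disclosures save little.

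Several questions remain open. For $l=\Theta(\log k)$, Theorem 2 identifies the complexity with $\Gamma(k,l)$, but we do not have a closed form for its exponent. Our bounds do not settle short transactions at constant error, or large privacy budgets. Logarithmic gaps also remain in Theorem 2, in Theorem 3 at large error, and in the hidden-length part of Theorem 4.

## References

[1] Qin Z, Yang Y, Yu T, Khalil I, Xiao X, Ren K. Heavy hitter estimation over set-valued data with local differential privacy. In *Proc. CCS*, 2016.

[2] Wang T, Li N, Jha S. Locally differentially private frequent itemset mining. In *Proc. IEEE S&P*, 2018.

[3] Zhao D, Zhao S Y, Chen H, Liu R X, Li C P, Zhang X Y. Hadamard encoding based frequent itemset mining under local differential privacy. *Journal of Computer Science and Technology*, 2023, 38(6): 1403–1422.

[4] Wang S, Huang L, Nie Y, Wang P, Xu H, Yang W. PrivSet: Set-valued data analyses with locale differential privacy. In *Proc. INFOCOM*, 2018.

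[5] Chen Z, Wang J. LDP-FPMiner: FP-tree based frequent itemset mining with local differential privacy. arXiv:2209.01333, 2022.

[6] Zhou M, Wang T, Chan T H H, Fanti G, Shi E. Locally differentially private sparse vector aggregation. In *Proc. IEEE S&P*, 2022.

[7] Edmonds A, Nikolov A, Ullman J. The power of factorization mechanisms in local and central differential privacy. In *Proc. STOC*, 2020.

[8] Duchi J C, Jordan M I, Wainwright M J. Minimax optimal procedures for locally private estimation. *Journal of the American Statistical Association*, 2018, 113(521): 182–201.

[9] Amin K, Kulesza A, Muñoz Medina A, Vassilvitskii S. Bounding user contributions: A bias-variance trade-off in differential privacy. In *Proc. ICML*, 2019.

[10] Agrawal R, Srikant R. Fast algorithms for mining association rules. In *Proc. VLDB*, 1994.

[11] Geerts F, Goethals B, Van den Bussche J. Tight upper bounds on the number of candidate patterns. *ACM Transactions on Database Systems*, 2005, 30(2).

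[12] Cormode G, Kulkarni T, Srivastava D. Marginal release under local differential privacy. In *Proc. SIGMOD*, 2018.

[13] Duchi J, Rogers R. Lower bounds for locally private estimation via communication complexity. In *Proc. COLT*, 2019.

[14] Acharya J, Canonne C L, Sun Z, Tyagi H. Unified lower bounds for interactive high-dimensional estimation under information constraints. In *Proc. NeurIPS*, 2023.

[15] Kasiviswanathan S P, Lee H K, Nissim K, Raskhodnikova S, Smith A. What can we learn privately? *SIAM Journal on Computing*, 2011, 40(3): 793–826.

[16] Dagan Y, Shamir O. Detecting correlations with little memory and communication. In *Proc. COLT*, 2018.

[17] Kalyanakrishnan S, Tewari A, Auer P, Stone P. PAC subset selection in stochastic multi-armed bandits. In *Proc. ICML*, 2012.

[18] Lee T, Shraibman A, Špalek R. A direct product theorem for discrepancy. In *Proc. CCC*, 2008.

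[19] Loomis L H, Whitney H. An inequality related to the isoperimetric inequality. *Bulletin of the American Mathematical Society*, 1949, 55: 961–962.

[20] O'Donnell R. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
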